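# Beating Greedy in Nearly Linear Time under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Known fast algorithms for maximizing a submodular function under $k$ matroid and $m$ knapsack constraints lose a factor of about $k$ or more, as the greedy algorithm does. We show that this loss is not the price of speed. For fixed $k$, $m$ and $\epsilon>0$, our randomized algorithm GRAFT achieves ratio $(1+\epsilon)(k/2+m)+O_\epsilon(1)$ with $n\cdot\mathrm{polylog}\,n$ oracle calls and arithmetic operations. The objective is non-negative but need not be monotone, and the matroids may form any $k$-matchoid. When the matroid constraint is a $k$-set packing constraint, the deterministic algorithm GRAFT++ achieves $(1+\epsilon)(k/4+m)+O_\epsilon(1)$, also in nearly linear time. By a recent hardness result, no polynomial-time algorithm improves the coefficient $1/4$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The gains in the ratio are for large $k$, and the hidden factors grow quickly with $k$, $m$ and $1/\epsilon$.

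## Introduction

Summarization, recommendation and sensor placement are commonly modeled as maximizing a submodular function under several constraints at once. Matroids express diversity requirements, and knapsacks express budgets. The number $n$ of elements is usually far larger than the number of constraints, so the main computational concern is how the number of oracle calls grows with $n$.

Fisher, Nemhauser and Wolsey (1978) proved that greedy is a $(k+1)$-approximation for a monotone objective under $k$ matroids. Badanidiyuru and Vondrák (2014) added $m$ knapsacks and obtained a ratio of about $k+2m+1$ in nearly linear time. Later work allowed non-monotone objectives (Mirzasoleiman, Badanidiyuru and Karbasi 2016; Feldman, Harshaw and Karbasi 2020) and lowered the coefficient of $m$ (Li et al. 2022). Our starting point is SPROUT (Gu, Bian and Qian 2023), which lowers that coefficient to $1$ using $\tilde O(n^2)$ calls. For monotone objectives and $m\le k$, Badanidiyuru et al. (2020) obtain $k+1+\epsilon$ in at least cubic time. The coefficient of $k$ is at least $1$ in all these results.

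Slower algorithms do better. Lee, Sviridenko and Vondrák (2010) obtained $k/2+\epsilon$ for the cardinality objective. Singer and Thiery (2025) beat greedy by a constant factor for linear objectives, and Feldman and Ward (2026) did so for submodular ones. Singer and Thiery (2026) then reached $k/2+o(k)$ for monotone submodular objectives. Two recent preprints [A, B] reach the leading term $k/4$ for $k$-set packing by rounding linear programs. Preprint [A], which also treats $k$-matroid intersection, shows that $1/4$ is optimal for $k$-set packing unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These methods enumerate tuples of elements or solve large linear programs.

Gu, Bian and Qian suggested that fast algorithms for general independence systems fail to exploit matroid structure. We confirm this for the leading term of the ratio. For any non-negative submodular objective and fixed $k,m,\epsilon$, we prove two results.

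- **Theorem 1.** Under a $k$-matchoid and $m$ knapsacks, GRAFT achieves $(1+\epsilon)(k/2+m)+O_\epsilon(1)$ with high probability in $\tilde O(n)$ time.
- **Theorem 2.** Under a $k$-set packing constraint and $m$ knapsacks, GRAFT++ achieves $(1+\epsilon)(k/4+m)+O_\epsilon(1)$ deterministically in $\tilde O(n)$ time.

| Algorithm | Restriction | Approximation | Running time |
|---|---|---|---|
| Feldman, Harshaw and Karbasi | none | $(1+\epsilon)(k+2m)+O(\sqrt m)$ | $\tilde O(n)$ |
| Li et al. | monotone | $(1+\epsilon)(k+7m/4+1)$ | $\tilde O(n)$ |
| SPROUT | none | $(1+\epsilon)(k+m)+O(\sqrt m)$ | $\tilde O(n^2)$ |
| Singer and Thiery (2026) | monotone, $m=0$ | $k/2+o(k)$ | polynomial |
| **GRAFT** | none | $(1+\epsilon)(k/2+m)+O_\epsilon(1)$ | $\tilde O(n)$ |
| **GRAFT++** | set packing | $(1+\epsilon)(k/4+m)+O_\epsilon(1)$ | $\tilde O(n)$ |

*Table 1: Algorithms for $k$ matroids and $m$ knapsacks, with $k,m,\epsilon$ fixed. In our bounds, both the constant and the power of $\log n$ hidden by $\tilde O$ may depend on $k,m,\epsilon$.*

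The constants $1/2$ and $1/4$ come from the work cited above. Our contribution is to attain them in nearly linear time, with non-monotone objectives and knapsacks. To our knowledge, no nearly linear algorithm for this problem had a coefficient of $k$ below $1$. Some structure is necessary, because polynomially many calls cannot beat $k$ on general $k$-extendible systems (Feldman, Harshaw and Karbasi 2020).

## Preliminaries

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, with $|\mathcal N|=n\ge2$. Write $f(A|B)=f(A\cup B)-f(B)$.

**Definition 1 ($k$-Matchoid).** A $k$-matchoid is a family of matroids $M$ on sets $\mathcal N_M\subseteq\mathcal N$, with each element in at most $k$ of these sets. A set $S$ is *independent* if $S\cap\mathcal N_M$ is independent in every $M$. If every $M$ is uniform of rank one, we call the matroids *resources* and the constraint a *$k$-set packing constraint*.

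The intersection of $k$ matroids is a $k$-matchoid. Statements about a set in $M$ refer to its intersection with $\mathcal N_M$.

**Definition 2 (Problem).** Given a $k$-matchoid and non-negative modular costs $c_1,\dots,c_m$, a set $S$ is *feasible* if it is independent and $c_j(S)\le1$ for all $j$. The goal is to maximize $f$ over feasible sets. The optimal value is $\mathrm{OPT}$.

We may assume that every singleton is feasible and belongs to some matroid. Each element comes with a list of its matroids. Time counts value calls, independence calls and arithmetic operations. A queried set is specified by prefixes of stored lists and a few changes. Put $c(e)=\sum_jc_j(e)$.

**Conventions.** Let $C$ be a large absolute constant. Take $\epsilon$ small enough in terms of $C$, with $1/\epsilon$ an integer. Constants in $O(\epsilon)$ are absolute and do not depend on $C$. We increase $k$ so that $k\ge\epsilon m$ and $k$ exceeds a sufficiently large function of $\epsilon$. This adds only $\epsilon m+O_\epsilon(1)$ to the ratio.

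Let $\alpha=1/2$ for GRAFT and $\alpha=1/4$ for GRAFT++, and put $\rho=(1+C\epsilon)(\alpha k+m)$. The best set of size at most one has value at least $\mathrm{OPT}/n$. By trying $O_\epsilon(\log n)$ values, we may therefore assume a target $\tau>0$ with
$$\rho\tau\le\mathrm{OPT}\le(1+\epsilon)\rho\tau\le3k\tau/\epsilon .$$
It suffices to find a feasible set of value at least $\tau$ and then rescale $\epsilon$. Our time bounds hold for wrong guesses too.

**Items and insertions.** Let $\Theta=\{\epsilon\tau(1+\epsilon)^{-i}:0\le i\le\lceil\log_{1+\epsilon}n\rceil\}$. An *item* is a pair $(e,\theta)\in\mathcal N\times\Theta$ with $c(e)\le(1-\epsilon)\theta/\tau$.

Both algorithms grow sets $T$ from $\emptyset$. When $s$ is inserted, we record $u_s=f(s|T)$. Hence $u(T)=f(T)-f(\emptyset)$, and $f(S)\ge u(S)$ for all $S\subseteq T$. Every insertion comes from an item $(s,\theta)$ with $u_s\ge\theta$.

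It follows that an independent $S\subseteq T$ with $u(S)<\tau$ is feasible. If $u(S)\ge\tau$, take its shortest prefix with $u$-value at least $\tau$. This prefix has total cost at most $(1-\epsilon)(1+\epsilon)$, so it is the set we want.

**Reference sets.** A *reference set* is a feasible ordered set $O$ with weights $w_o\in\Theta$ such that $f(o|O_{<o})\ge(1+\epsilon)^2w_o$. Here $O_{<o}$ denotes the predecessors of $o$. Subsets of reference sets are reference sets. Define
$$O[T]=\{o\in O: f(o|T\cup O_{<o})\ge(1+\epsilon)w_o\},$$
which is disjoint from $T$.

As in the simultaneous greedy method of Feldman, Harshaw and Karbasi, we handle non-monotonicity with several disjoint solutions. Their number is $\ell=\epsilon^{-7}$.

**Lemma 1.** *If $T_1,\dots,T_\ell$ are disjoint and each $u(T_i)\le2\tau$, then the average of $w(O\setminus O[T_i])$ is $O(\epsilon^5)k\tau$.*

*Proof.* The differences $f(o|O_{<o})-f(o|T_i\cup O_{<o})$ are non-negative, and they exceed $\epsilon w_o$ outside $O[T_i]$. They sum to $u(T_i)+f(O)-f(O\cup T_i)$. Submodularity and non-negativity give $\sum_if(O\cup T_i)\ge(\ell-1)f(O)$. So the average is at most $(2\tau+\mathrm{OPT}/\ell)/\epsilon$. ∎

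### Searching a Pool

Both algorithms must find several compatible elements in a pool without enumerating tuples. Say that $e$ *extends* $I$ if $e\notin I$ and $I+e$ is independent. The next lemma is a version of the representative sets of Huang and Ward (2023). See [C] for stronger fixed-parameter results with submodular objectives.

**Lemma 2.** *Fix $r$ and $\mu$. Given an $r$-matchoid and a set $E$, one can find in $O_{r,\mu}(|E|)$ time a subset of size $O_{r,\mu}(1)$ with this property: if an element of $E$ extends an independent set $I$ with $|I|\le\mu$, then so does an element of the subset.*

*Proof.* Run a recursion whose state is a set $X_M$ for each matroid, initially empty. At a node of depth at most $r\mu$, output some $a\in E$ that is spanned by no $X_M$, if one exists. For each $M$ containing $a$, recurse with $a$ added to $X_M$.

Suppose $e\in E$ extends $I$. Follow a path on which $I$ spans $X_M$ in every $M$. On this path $e$ is always eligible, so some $a$ is output. If $a$ does not extend $I$, then $I$ spans $a$ in some $M$, and we follow that branch. Each $X_M$ is independent, so the depth $\sum_M|X_M|$ never exceeds $r\mu$. Thus some output element extends $I$. ∎

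The subroutine $\mathrm{SEARCH}(P,\theta,t,h)$ works relative to a current set $T$ and a given matchoid on the pool $P$. Put $\mu=4t/\epsilon$. It explores sequences $A$, starting from the empty one, as follows.

1. If $f(A|T)\ge t\theta$, return $A$.
2. Otherwise let $E=\{a\in P:f(a|T\cup A)\ge\theta\}$. Apply Lemma 2 to $E$ a total of $h+1$ times, removing the output from $E$ each time.
3. Explore $A+a$ for every output element $a$ that extends $A$.

The depth is at most $t$. For fixed $t$ and polylogarithmic $h$, the time is therefore $\tilde O(|P|)$. A returned sequence is independent, has at most $t$ elements, and has all marginals at least $\theta$.

**Lemma 3.** *Suppose $T$ grows by insertions to a final set $T^*$ with $u(T^*)\le2\tau$, and let $O$ be a reference set. For each $\theta$ there is a set $B_\theta$ with $\theta|B_\theta|\le4k\tau/\epsilon$ such that a call $\mathrm{SEARCH}(P,\theta,t,h)$ made along the way succeeds whenever*

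- *$|P\cap B_\theta|\le h$, and*
- *$P$ contains $4t/\epsilon$ elements of $O[T^*]$ of weight $\theta$ that are independent in the given matchoid.*

*Proof.* Write $O'=O[T^*]$ and start with $B=\emptyset$. Before each call with threshold $\theta$, while some $A$ disjoint from $B$ has $f(A|O'\cup T\cup B)<-\theta|A|$, add $A$ to $B$.

The value $f(O'\cup T\cup B)$ starts at no more than $\mathrm{OPT}$ and stays non-negative. Inserting $s$ into $T$ raises it by at most $u_s$. So the final set $B_\theta$ satisfies $\theta|B_\theta|\le\mathrm{OPT}+2\tau$. By submodularity, at each call,
$$f(A|O'\cup T)\ge-\theta|A|\qquad\text{whenever }A\cap B_\theta\subseteq O'. \tag{1}$$

We follow one branch of the search. We maintain $A\cap B_\theta\subseteq O'$, together with a set $A^\circ$ of $\mu-|A|$ promised elements outside $A$ such that $A\cup A^\circ$ is independent. Suppose $f(A|T)<t\theta$, so that $|A|<t$. By (1),
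$$\sum_{o\in O'}\big[f(o|T\cup O'_{<o})-f(o|T\cup A\cup O'_{<o})\big]=f(A|T)-f(A|O'\cup T)<2t\theta .$$
All terms are non-negative, and each $o\in A^\circ\setminus E$ contributes more than $\epsilon\theta$. Since $|A^\circ|>2t/\epsilon$, some $o\in A^\circ$ lies in $E$.

If $o$ is output in step 2, take $a=o$. Otherwise each of the $h+1$ disjoint outputs contains an element extending $(A\cup A^\circ)-o$, and we take such an $a$ outside $B_\theta$. Continue with $A+a$ and $A^\circ-o$. ∎

### Removing the Knapsacks

We use the density threshold of Badanidiyuru and Vondrák. A single call to SEARCH replaces the enumeration in SPROUT.

**Lemma 4.** *There is a linear-time preprocessing step that finds a feasible set of value at least $\tau$, unless there is a reference set $O$ such that every $(o,w_o)$ is an item and $w(O)\ge(1+C\epsilon/2)\alpha k\tau$.*

*Proof.* First test $\emptyset$ and all singletons. Next, for each knapsack $j$, add a resource used by the elements with $c_j(e)>\epsilon^2$. In this $(k+m)$-matchoid, call SEARCH with
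$$T=\emptyset,\quad P=\{e:c(e)\le1-\epsilon\},\quad\theta=\epsilon\tau,\quad t=1/\epsilon,\quad h=4k/\epsilon^2 .$$
Any output has value at least $\tau$ and costs at most $1-\epsilon+t\epsilon^2=1$ in each knapsack.

Suppose all of this fails. Order an optimal solution and let $a_o<\tau$ be its successive marginals. They sum to more than $\mathrm{OPT}-\tau$. Drop two groups of elements:

- those with $a_o<(1+\epsilon)^2\min\Theta$, losing at most $2\epsilon\tau$;
- those with $c(o)>(1-\epsilon)a_o/((1+\epsilon)^3\tau)$, losing at most $(1+5\epsilon)m\tau$.

Give each remaining $o$ the largest $w_o\in\Theta$ with $(1+\epsilon)^2w_o\le a_o$. This yields a reference set contained in $P$. Call $o$ *large* if $w_o=\epsilon\tau$.

Suppose there are $N>\epsilon k$ large elements. At most $m\epsilon^{-4}/2$ pairs of them share an added resource. By Turán's theorem, at least $N^2/(N+m\epsilon^{-4})\ge\epsilon^7k/2\ge4t/\epsilon$ of them are independent in the enlarged matchoid. Then SEARCH succeeds by Lemma 3, a contradiction.

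So dropping the large elements loses at most $\epsilon k\tau$. Every other element has $a_o<(1+\epsilon)^3w_o$, which makes $(o,w_o)$ an item. Finally, $(1+\epsilon)^3w(O)\ge(1+C\epsilon)\alpha k\tau-\epsilon k\tau-2\tau$. ∎

From now on, $O$ is the reference set of Lemma 4.

## GRAFT Algorithm

GRAFT processes thresholds in decreasing order and replaces one element by many whenever it can. Such high-gain swaps follow Chandra and Halldórsson (2001) and Singer and Thiery (2026). The difficulty is finding them quickly, because the exchange graph can have quadratically many edges.

We delete a small random part of the solution and sample some candidates. Then either greedy insertion makes progress, or many candidates have short lists of exchange partners. Candidates that are searched without success lose weight. This reweighting follows Clarkson (1995), and Quanrud (2024) uses a related scheme for two matroids.

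The parameters are
$$\Lambda=\epsilon^{-9},\quad\delta=\epsilon^3,\quad t=\frac{40\Lambda}{\delta},\quad\eta=\frac{\epsilon^9}{|\Theta|\lceil\ln n\rceil},\quad q=\frac{20}{\eta},\quad h=k^2q|\Theta| .$$

We keep $\ell$ pairs $S_i\subseteq T_i$, initially empty. The set $S_i$ is independent, and $T_i$ holds everything ever inserted into it. A *stage* treats one threshold $\theta$ and one pair $(S,T)$. Within a stage we use the following terms.

- An element $v$ is *active* if $(v,\theta)$ is an item, $v$ lies in no $T_j$, $f(v|T)\ge\theta$, and $T$ spans $v$ in at most one matroid. An inactive element stays inactive for the rest of the stage.
- An element $s\in T$ is *light* if $u_s\le\theta/\epsilon$, and *heavy* otherwise.
- We put $\lambda=1+u(L)/\theta$, where $L$ consists of the elements of $T$ that are light or were inserted in this stage. There are at most $\lambda$ light elements.

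> **Algorithm 1: GRAFT**
>
> For each $\theta\in\Theta$ in decreasing order and each $i\le\ell$, let $(S,T)=(S_i,T_i)$, set $\pi_v=1$ for all $v$, and repeat:
>
> 1. Scan $\mathcal N$, inserting each active $v$ for which $S+v$ is independent.
> 2. If $u(T)\ge(1+4\epsilon)\tau$, halt with $S$. Let $\Pi$ be the total $\pi$-weight of the active elements. If $\Pi<1/n$, end the stage.
> 3. Let $p=\pi/\Pi$ on the active elements. Draw a sequence $Z$ of $d=\lceil\Lambda\eta\lambda\rceil$ independent samples from $p$.
> 4. Draw $\beta$ uniformly from $[0,\eta]$. Delete each light element from $S$ independently with probability $\beta$.
> 5. Toss a fair coin. On heads, perform step 1 on the sequence $Z$ only. On tails, run SWAP.

Steps 3–5 form a *round*, during which $p$ and $\lambda$ are fixed. At the start of a round, $T$ spans each active $v$ in exactly one matroid, which we call $M(v)$.

Let $Z_M=\{z\in Z:M(z)=M\}$. After step 4, define the following in each matroid $M$:

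- $Z'_M\subseteq Z_M$ extends $S$ to a basis of $S\cup Z_M$;
- $P_M$ is the set of light elements of $S$ that lie on a circuit of $S\cup Z_M$;
- $X_M=Z'_M\cup P_M$.

Call $v$ *covered* if $S\cup Z_M$ spans it in $M=M(v)$. Its *list* consists of the light elements of $S\setminus P_M$ on its fundamental circuit with respect to $S\cup Z'_M$. The list is empty if $v\in Z'_M$.

A covered element is *listed* if its list has at most $q$ elements. The *pool* of $s$ is the set of listed elements whose lists contain $s$. Call $s$ *popular* if its pool has $p$-mass above $q/(\delta\lambda)$. At most $\delta\lambda$ elements are popular.

> **Algorithm 2: SWAP, a subroutine of GRAFT**
>
> 1. If $\sum_M|X_M|>80\Lambda\lambda$, return.
> 2. For each light, unpopular $s$ now in $S$, call $\mathrm{SEARCH}(\text{pool of }s,\theta,t,h)$, with each $M$ contracted by the current set $(S-s)\cup X_M$. Contracted elements count as loops. If the call returns $A$, remove $s$ from $S$ and insert $A$.
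> 3. Let $K$ be the set of listed elements whose lists contain no element removed in step 2. If $p(K)\ge1/10$, halve $\pi_v$ for every $v\in K$.

Throughout SWAP, $S\cup X_M$ remains independent in $M$.

### Theoretical Analysis

Lemmas 5 and 6 bound the number of rounds and the value lost to deletions. Lemma 7 shows that few reference elements can survive a stage. Theorem 1 combines them.

For a round, let $\xi=\min\{1,\Delta/(d\theta)\}$, where $\Delta$ is the increase of $u(T)$. Let $\zeta$ be the relative decrease of $\Pi$.

**Lemma 5.** *Conditioned on the history before a round, $\mathbb E[\xi+\zeta]\ge1/5$.*

*Proof.* Let $\gamma$ be the expected $p$-mass of the covered elements.

*Heads.* Suppose a sample $z$ is still active at its turn but is not inserted. Then the current $S$ spans $z$ in $M=M(z)$. Any $a\in\mathcal N_M$ inserted in this round with $M(a)\ne M$ was not spanned by $T$ in $M$ at its insertion. These elements are therefore independent modulo the round's initial $T$, which spans $z$ and the rest of $S$. So they do not lie on the circuit of $z$, and $z$ is already covered using only earlier samples.

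Each sample is independent of the earlier samples and of the deletions. Hence it is rejected with probability at most $\mathbb E\zeta+\gamma$. Each insertion adds at least $\theta$ to $u(T)$, so $\mathbb E[\xi+\zeta]\ge1-\gamma$.

*Tails.* We use the Margulis–Russo formula (Russo 1981). If $R$ contains each element independently with probability $z$, then
$$\frac{d}{dz}\mathbb E\,\phi(R)=\sum_s\mathbb E[\phi(R+s)-\phi(R-s)].$$
For non-decreasing $\phi$ and $z$ uniform in $[1-\eta,1]$, it gives
$$\mathbb E\sum_{s\in R}[\phi(R)-\phi(R-s)]\le(\max\phi-\min\phi)/\eta. \tag{2}$$

Fix $Z$, and let $R$ be the set of light elements that survive step 4. First let $\phi$ indicate that $v$ is covered. An element $s$ on the list of $v$ lies on no circuit of $S\cup Z_M$. Thus $(S-s)\cup Z'_M$ spans $Z_M$ but not $v$, and removing $s$ uncovers $v$. By (2), the list has expected size at most $1/\eta$. So $v$ is covered but unlisted with probability at most $1/20$.

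Next let $\phi$ be the size of $S\cup Z_M$ minus its rank in $M$. This lies between $0$ and $|Z_M|$, so (2) gives $\mathbb E|P_M|\le|Z_M|/\eta$. Also $|P_M|\le\lambda|Z_M|$. Therefore
$$\mathbb E\sum_M|X_M|\le d+d\min\{1/\eta,\lambda\}\le4\Lambda\lambda,$$
and SWAP returns in step 1 with probability at most $1/20$.

Let $y$ be the $p$-mass of the listed elements, or $0$ if SWAP returns in step 1. We have shown that $\mathbb Ey\ge\gamma-1/10$.

We claim that $p(K)\ge y-\xi$ whenever step 3 is reached. Let $N$ be the number of swaps. The claim is clear if $N=0$ or $\xi=1$. Otherwise $tN\le\xi d$, so $d\ge2$ and hence $d\le2\Lambda\eta\lambda$. The pools of the removed elements then have total mass at most
$$\frac{Nq}{\delta\lambda}=\frac{tN}{2\Lambda\eta\lambda}\le\xi,$$
which proves the claim.

Since $\zeta\ge(p(K)-1/10)/2$, we get $\xi+\zeta\ge(y-1/10)/2$. So $\mathbb E[\xi+\zeta]\ge(\gamma-1/5)/2$ on tails. The average of the two cases is at least $1/5$. ∎

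**Lemma 6.** *GRAFT runs in expected time $\tilde O(n)$. The expected total $u$-value deleted in step 4 is $O(\epsilon^2)\tau$.*

*Proof.* A round starts with $1/n\le\Pi\le n$, so $\sum\zeta\le2\ln n+1$ in each stage. A round also starts with $\lambda\le3\tau/\theta=O(n/\epsilon)$, and it multiplies $\lambda$ by at least $1+\Lambda\eta\xi$. So $\sum\xi=O_\epsilon(\log n/\eta)$ in each stage. By Lemma 5, the expected number of rounds is polylogarithmic.

Each new element of a fundamental circuit can be found by binary search with $O(\log n)$ calls, as in Chakrabarty et al. (2019). To compute $P_M$, take each $z\in Z_M\setminus Z'_M$ and search its circuit only for elements not yet found. To compute a list, stop after $q+1$ elements. The pools have total size at most $qn$. Hence a round takes $\tilde O(n)$ time.

A round deletes expected value at most $\eta\theta\lambda\le\min\{d\theta/\Lambda,3\eta\tau\}$. By Lemma 5, the expected total is at most $5\,\mathbb E\sum\eta\theta\lambda(\xi+\zeta)$, summed over all rounds. The increases $\Delta$ before the last round sum to at most $2\ell\tau$. So the total is at most
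$$5\big(2\ell\tau/\Lambda+3\eta\tau+3\eta\tau\,\ell|\Theta|(2\ln n+1)\big)=O(\epsilon^2)\tau.\qquad∎$$

Suppose now that GRAFT completes all stages without halting. Then every $u(T_i)<(1+4\epsilon)\tau$. By Lemma 1, we can fix an index $i$ whose final set $T^*=T_i$ satisfies $w(O\setminus O[T^*])=O(\epsilon)k\tau$.

We define *marks* separately in each matroid. Contract the elements $s\in T^*$ in decreasing order of $u_s$. Keep the unmarked part of $O$ disjoint from the contracted set and independent in the contraction. To maintain this, each $s$ needs to mark at most one element of $O$.

Let $F_\theta$ be the set of $o\in O[T^*]$ with $w_o=\theta$ such that:

- **(a)** $o$ is not inserted into any $T_j$ at a threshold of at least $\theta$;
- **(b)** $o$ has no mark from an element with $u_s>\theta/\epsilon$;
- **(c)** over all matroids, $o$ has at most one mark from elements with $u_s\ge\theta$.

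During stage $(\theta,i)$, every $s\in T$ has $u_s\ge\theta$. Hence all of $F_\theta$ stays active throughout that stage. Let $\lambda_\theta$ be the value of $\lambda$ at its end.

**Lemma 7.** *With $\mu=4t/\epsilon$ and $B_\theta$ as in Lemma 3,*
$$|F_\theta|\le30\Big[(80\Lambda+\mu+\delta k)\lambda_\theta+\frac{|B_\theta|}{k|\Theta|}\Big].$$

*Proof.* Consider a round that halves the weights on $K$. Let $F_M=\{o\in F_\theta\cap K:M(o)=M\}$, and let $L_M$ be the union of the lists of these elements. By (b), $F_M$ is independent in $M$ modulo the heavy elements. It is spanned by those elements together with $X_M\cup L_M$. Thus
$$|F_\theta\cap K|\le\sum_M(|X_M|+|L_M|)\le80\Lambda\lambda+\sum_M|L_M|. \tag{3}$$

Let $s$ be unpopular, with at most $h$ elements of $B_\theta$ in its pool. We claim that $s$ lies in fewer than $\mu$ of the sets $L_M$. Otherwise choose, for $\mu$ different matroids $M$, an element $o_M\in F_M$ whose list contains $s$.

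Consider the moment when $s$ is processed, and any matroid $M$.

- Suppose $o_M$ was chosen. The other elements of its fundamental circuit are heavy, lie in $X_M$, or lie on its list. Since $o_M\in K$, they are all still in $S\cup X_M$. The circuit contains $s$, and $s\notin X_M$. So $((S-s)\cup X_M)+o_M$ is independent.
- The set $(S-s)\cup X_M$, together with $o_M$ if it was chosen, is spanned by $T$.
- Every other chosen element has used the one mark allowed by (c) in its own matroid. So these elements are independent in $M$ modulo $T$.

The chosen elements are therefore independent in the matchoid passed to SEARCH. By Lemma 3, the call succeeds and $s$ is removed. This contradicts $o_M\in K$ and proves the claim.

At most $\delta\lambda$ elements are popular, and at most $q|B_\theta|/h$ pools contain more than $h$ elements of $B_\theta$. Each such $s$ lies in at most $k$ sets $L_M$. By (3), $|F_\theta\cap K|$ is at most the bracket in the statement.

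Each halving multiplies $\Pi$ by at most $19/20$, so the stage has at most $40\ln n+1$ halvings. It ends with $\Pi<1/n$, so each element of $F_\theta$ is halved more than $\log_2n$ times. Double counting finishes the proof. ∎

**Theorem 1.** *Fix $k$, $m$ and $\epsilon>0$. For a non-negative submodular function under a $k$-matchoid and $m$ knapsack constraints, GRAFT yields a $\big((1+\epsilon)(k/2+m)+O_\epsilon(1)\big)$-approximation with probability at least $1-1/n$, using $\tilde O(n)$ oracle calls and arithmetic operations.*

*Proof.* Suppose GRAFT does not halt. We bound $w(O)$ in parts.

An element $s$ contributes to $\lambda_\theta$ only at its own threshold and when $\epsilon u_s\le\theta\le u_s$. There are $O(\epsilon^{-1}\log\epsilon^{-1})$ such thresholds, and $\sum_\theta\theta\le2\tau$. Hence $\sum_\theta\theta\lambda_\theta\le\tau/\epsilon^2$. Lemma 7 then gives $\sum_\theta\theta|F_\theta|=O(\epsilon)k\tau$.

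The elements outside $O[T^*]$ weigh $O(\epsilon)k\tau$. Those violating (a) weigh at most $\sum_ju(T_j)\le2\ell\tau$. Each $s$ places at most $k$ marks. So those violating (b) weigh at most $\epsilon k\,u(T^*)$, and those violating (c) weigh at most $k\,u(T^*)/2$.

In total $w(O)\le(1+O(\epsilon))k\tau/2$, which contradicts Lemma 4 for large $C$. So GRAFT halts with $u(T)\ge(1+4\epsilon)\tau$.

A swap removes value at most $\theta/\epsilon$ and inserts at least $t\theta$. Swaps therefore remove at most $\epsilon u(T)$ in total. By Lemma 6, random deletions remove at most $\epsilon\tau$ with probability $1-O(\epsilon)$. In that case $u(S)\ge\tau$, and a prefix of $S$ is the required set.

Finally, truncate each run at a constant multiple of its expected time bound, and keep the best feasible output of $O(\log n)$ runs. ∎

## GRAFT++ Algorithm

We now assume a $k$-set packing constraint. GRAFT++ gains a second factor of two by counting a benefit of deletion: when an item disappears, its neighbors become easier to select. This idea goes back to Shearer (1983). Our potential is a fractional form of the weighted greedy bound of Sakai, Togasaki and Yamazaki (2003). The relaxation in [A] also considers neighborhoods of bounded families of sets. We inspect such neighborhoods only as we delete them, which keeps the time nearly linear.

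Let $V$ be the set of items. The item $v=(e,\theta)$ has weight $w_v=\theta$ and uses the resources of $e$. We regard $O$ as a subset of $V$. Let $\nu(a,v)$ be the number of resources shared by $a$ and $v$, where $a=v$ is allowed.

Put $W=k\tau/4$. A distribution $p$ on $V$ assigns mass $z_v=Wp_v$ to each item. Given a set of *live* items, define
$$D(v)=\epsilon k+\frac1{w_v}\sum_{a\text{ live}}\nu(a,v)z_a,\qquad\Phi=\sum_{v\text{ live}}\frac{z_v}{D(v)},\qquad G(a)=\sum_{v\text{ live}}\frac{\nu(a,v)z_v}{w_vD(v)^2}.$$
Write $D_0$ and $\Phi_0$ for the values when all of $V$ is live.

The subroutine SWEEP deletes all items in a sequence of *moves*. During a move, the values $D(v)$ are frozen, while the sum defining $G$ ranges over the items still live. We use estimates $\hat G$ with $G\le\hat G\le(1+\epsilon)G$. To *reject* an item is to record it in a set $K$ and delete it if it is live. The parameters are now
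$$H=\lceil\log_{1+\epsilon}(4k/\epsilon^4)\rceil+1,\qquad t^*=(2/\epsilon^3)^{H+1}\cdot4k/\epsilon^4,\qquad h=k^2t^*|\Theta| .$$

> **Algorithm 3: SWEEP$(p,U)$, a subroutine of GRAFT++**
>
> Start with $T=K=\emptyset$ and all items live. Delete the items with $D_0(v)>k/\epsilon$. Reject the items whose element lies in $U$. While a live item remains:
>
> 1. Let $s$ be a live item of maximum weight. If $f(s|T)<w_s$, reject $s$ and return to the loop.
> 2. Begin a move with $A=\{s\}$, $b=w_s$ and $\sigma=1/(\epsilon^3w_s)$.
> 3. Delete the set $Y$ of live items that share a resource with $A$. Then let
> $$Y^*=\{a\in Y:\ \sigma w_a\ge\epsilon/(4k),\ \ \hat G(a)\le\sigma w_a/(1+\epsilon)\}.$$
> 4. If $z(Y^*)\le\epsilon^2kb$, insert $A$ into $T$ and end the move.
> 5. For each weight $\theta$ occurring in $Y^*$, call SEARCH on the items of $Y^*$ of that weight, with parameters $\theta$, $t=\lceil b/(\epsilon^3\theta)\rceil$ and $h$.
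> 6. If some call succeeds, replace $A$ by its output, set $b=t\theta$, divide $\sigma$ by $1+\epsilon$, and go to step 3. Otherwise reject $Y^*$ and end the move.

The set $T$ stays independent, since all neighbors of $A$ are deleted before $A$ is inserted.

> **Algorithm 4: GRAFT++**
>
> Start with $p$ uniform on $V$, and repeat $O_\epsilon(\log n)$ times:
>
> 1. For $i=1,\dots,\ell$, compute $(T_i,K_i)=\mathrm{SWEEP}(p,T_1\cup\dots\cup T_{i-1})$.
> 2. If some $u(T_i)\ge\tau$, return the corresponding prefix. Otherwise run double greedy on each $T_i$, and return any result of value at least $\tau$.
> 3. Update $p$ by multiplicative weights with gains
> $$y_v=\frac{k}{D_0(v)}-\frac{2}{\epsilon^4\ell}\,|\{i:v\in K_i\}| .$$

Double greedy is the deterministic linear-time algorithm of Buchbinder et al. (2015). It finds a subset of $T_i$ with at least a third of the best value among all subsets of $T_i$. Its use here follows Gupta et al. (2010).

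**Lemma 8.** *SWEEP runs in $\tilde O(n)$ time, and its output satisfies*
$$\Phi_0\le\Big(\frac14+O(\epsilon)\Big)u(T)+\frac{2z(K)}{\epsilon^4k}+\frac{\epsilon W}{k}.$$

*Proof.* By convexity of $1/D$, deleting a set $R$ lowers $\Phi$ by at most
$$\sum_{a\in R}z_a\Big(\frac1{D(a)}-G(a)\Big), \tag{4}$$
where $D$ is taken before the deletion and $G$ sums over the survivors. So the initial deletion costs at most $\epsilon W/k$. Rejecting $v$ outside a move costs at most $z_v/(\epsilon k)$. Every item involved in a move has $\epsilon k\le D\le k/\epsilon$.

*Invariant.* Whenever step 3 begins,
$$w(A)\le b\le f(A|T),\qquad G(a)\le\sigma w_a\ \text{ for all }a\in A. \tag{5}$$
After step 6, this follows from the definitions of SEARCH and $Y^*$. At the start of a move, consider a resource of $s$ and a lightest live item $v_0$ on it. The sum of $z_v/w_v$ over live items on that resource is at most $D(v_0)\le k/\epsilon$. Hence $G(s)\le k(k/\epsilon)/(\epsilon k)^2=\sigma w_s$.

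From (5), the set $Y$ deleted in step 3 satisfies
$$\sum_{a\in Y}\frac{z_a}{D(a)}\le\frac1{\epsilon k}\sum_{v\in A}w_vD(v)\le\frac b{\epsilon^2},\qquad\sum_{a\in Y}\frac{z_a}{w_aD(a)^2}\le\sigma b. \tag{6}$$

*Cost of a move.* Let $b$, $\sigma$, $Y$ and $Y^*$ have their final values in the move. Each repetition multiplies $b$ by at least $\epsilon^{-3}$. By (6), all the earlier sets $Y$ together contribute at most $2\epsilon b$ to (4).

If the move ends in rejection, its cost is thus at most $2b/\epsilon^2\le2z(Y^*)/(\epsilon^4k)$.

Suppose it ends in insertion. Then $Y^*$ contributes at most $z(Y^*)/(\epsilon k)\le\epsilon b$. Put $\sigma'=\sigma/(1+\epsilon)^2$. Every $a\in Y\setminus Y^*$ satisfies
$$\frac1{D(a)}-G(a)\le\frac1{4\sigma'w_aD(a)^2}. \tag{7}$$
Indeed, if $\sigma w_a<\epsilon/(4k)$, then $4\sigma'w_aD(a)\le1$. Otherwise $G(a)\ge\sigma'w_a$, and (7) follows from the AM–GM inequality.

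By (6) and (7), the move costs at most $((1+\epsilon)^2/4+3\epsilon)b$. It raises $u(T)$ by at least $b$. Since $\Phi$ ends at zero, summing all costs proves the inequality.

*Running time.* The set $Y^*$ is empty once $\sigma w_s<\epsilon/(4k)$, so a move executes step 3 at most $H+1$ times. The weights in $Y^*$ lie between $\epsilon^4w_s/(4k)$ and $w_s$, so there are at most $H$ of them. Each repetition multiplies $b$ by at most $2/\epsilon^3$, so every call has $t\le t^*$. Each item enters at most one pool. All calls together therefore take $\tilde O(n)$ time.

To maintain $\hat G$, round the live mass of each resource down to a power of $1+\epsilon/3$, and estimate $D$ from these rounded masses. For each resource, store the sum of the estimated values $z_v/(w_vD(v)^2)$ over its live items. Refresh the estimates of $D$ between moves, and only on resources whose rounded mass has changed. In Algorithm 4 every $p_v$ is at least $n^{-O_\epsilon(1)}$, so each resource is refreshed $O_\epsilon(\log n)$ times. ∎

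**Theorem 2.** *Fix $k$, $m$ and $\epsilon>0$. For a non-negative submodular function under a $k$-set packing constraint and $m$ knapsack constraints, GRAFT++ deterministically yields a $\big((1+\epsilon)(k/4+m)+O_\epsilon(1)\big)$-approximation, using $\tilde O(n)$ oracle calls and arithmetic operations.*

*Proof.* The time bound follows from Lemma 8. Consider an iteration that does not return, so that every $u(T_i)<\tau=4W/k$. Multiplying Lemma 8 by $k/W$ and averaging over $i$ gives
$$\langle y,p\rangle\le1+O(\epsilon). \tag{8}$$

Let $p^*$ be the distribution on $O$ proportional to $w$. We show that it has a larger gain. Each resource is used by at most one item of $O$, so
$$\sum_{o\in O}w_oD_0(o)\le\epsilon k\,w(O)+kW .$$
By Jensen's inequality and Lemma 4,
$$\sum_op^*_o\frac{k}{D_0(o)}\ge\frac1{\epsilon+W/w(O)}\ge1+\frac{C\epsilon}2-O(\epsilon). \tag{9}$$

Next we bound $w(O\cap K_i)$. A rejected item of $O$ falls into one of four groups.

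1. *Its element lies in an earlier $T_j$.* Double greedy failed on $T_j$, so $w(O\cap T_j)\le f(O\cap T_j)<3\tau$. This group weighs at most $3\ell\tau$.
2. *It lies outside $O[T_i]$.* This includes the rejections in step 1 of SWEEP. By Lemma 1, the group has average weight $O(\epsilon^5)k\tau$.
3. *It lies in a failed pool with more than $h$ elements of $B_\theta$.* There are at most $|B_\theta|/h$ such pools of weight $\theta$. Each contains at most $kt^*$ items of $O$, because its items share resources with $A$. This group weighs at most $4\tau/\epsilon$.
4. *It lies in $O[T_i]$ and in some other failed pool.* By Lemma 3, such items weigh at most $4t\theta/\epsilon\le8b/\epsilon^4$ per pool. A rejected set $Y^*$ has at most $H$ pools and mass above $\epsilon^2kb$. This group weighs at most $8HW/(\epsilon^6k)=2H\tau/\epsilon^6$.

Since $H=O_\epsilon(\log k)$ and $k$ is large, the average of $p^*(K_i)$ is $O(\epsilon^5)$. Together with (8) and (9), this gives $\langle y,p^*\rangle\ge\langle y,p\rangle+\epsilon$ for large $C$.

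The gains lie in $[-2\epsilon^{-4},\epsilon^{-1}]$. For such gains, multiplicative weights has average regret below $\epsilon$ against every fixed distribution after $O_\epsilon(\log|V|)$ iterations (Freund and Schapire 1997). Hence some iteration returns a feasible set of value at least $\tau$. ∎

## Conclusion

For fixed $k$ and $m$, nearly linear time suffices for a ratio of about $k/2+m$ on every $k$-matchoid. For set packing constraints it suffices for about $k/4+m$, where the coefficient of $k$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not obtained $k/4$ in nearly linear time for general matroids. Their conflicts change under contraction, and the analysis of GRAFT++ needs fixed conflicts. Our running times are also exponential in $k$ or worse, and we make no claim about practical performance. Removing either limitation is a natural next step.
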